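# Limits of Learning from Bayesian Inference with Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In costly Bayesian inference, a subject replaces each Bayesian posterior by the belief that minimizes its Kullback-Leibler divergence from that posterior plus $\lambda$ times a cost. The precision and unpredictability costs, for which the model has been solved, leave a permanent error when the bias of a coin is inferred. We ask how much better any other convex cost can do in this task, assuming a mild lower bound on the cost and the existence of an optimal belief. We prove a lower bound on the long-run Kullback-Leibler error of the belief. It shows that, as $\lambda\to0$, both known costs are nearly optimal among those that put the same price on certainty. We then give a necessary condition for learning every coin, with a sharp constant: the cost that saturates it permits learning exactly when $\lambda<1$, with statistical efficiency $1-\lambda^2$. The condition is not sufficient, however large the margin by which it holds. Over convex costs lying between minus the variance of the belief and zero, the worst long-run squared error is $\exp(-\lambda^{-1+o(1)})$ as $\lambda\to0$. A single such cost prevents convergence for every nondegenerate coin and every $0<\lambda\le1/4$.

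## 1 Introduction

People who observe a random sequence misjudge its statistics, and more data do not cure them. After hundreds of trials, their predictions still follow the latest outcomes [1, 2]. One explanation is that they hold a wrong model of the environment. Another is that their model is right, but that accurate beliefs are expensive.

Prat-Carrabin, Meyniel, Tsodyks and Azeredo da Silveira [3] gave the second explanation a precise form. After each observation, their model subject trades closeness to the Bayesian posterior against a cost attached to the belief itself. They solved the model for two costs, in the case of coin flips. Under a *precision cost*, the negative entropy of the belief, the estimate fluctuates forever. Under an *unpredictability cost*, the expected entropy of the coin, the estimate for a biased coin converges to a wrong value. Later work extended these two costs to Markov sequences and compared them with human predictions [4]. To our knowledge, it has not been determined whether errors of this size are forced by the presence of a cost.

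Here, we address this question for convex costs, a class that contains both examples. Convexity means that a mixture of two beliefs costs no more than the corresponding average of their costs. We assume no smoothness and no parametric form. We require only that the cost obey a mild lower bound and that the subject's problem have a solution.

We first bound the error of the belief from below, and find that the two known costs leave little room for improvement unless the price of certainty is changed. We next identify the boundary that a cost must respect if the subject is to learn every coin, and solve the model for the cost that defines it. Finally, we turn to costs far inside this boundary, for which certainty about the truth is the best belief on average. One might expect the subject to reach that belief. The subject does come exponentially close to it, but rare streaks in the flips can prevent convergence however small the weight of the cost.

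## 2 Results

### 2.1 Inference under a convex cost

The flips $x_1,x_2,\dots$ are independent, and equal 1 ('head') with probability $p\in(0,1)$ and 0 ('tail') otherwise. We write $\theta$ for a candidate value of $p$, with likelihood $f_\theta(1)=\theta$ and $f_\theta(0)=1-\theta$. The divergence between two coins is

$$d(p,\theta)=p\ln\frac p\theta+(1-p)\ln\frac{1-p}{1-\theta}\ \ge\ 2(\theta-p)^2 .$$

A *belief* is a probability density $Q$ on $(0,1)$ whose entropy is finite and for which $\mathbb E_Q\ln[\theta(1-\theta)]$ is finite. We measure its error by

$$K_p[Q]=\mathbb E_Q\,d(p,\theta),$$

which accounts for both the displacement of the belief and its width.

As in [3], the subject starts from $\hat P_0=1$. Let $m_n$ and $v_n$ be the mean and the variance of the belief $\hat P_n$; we call $m_n$ the *estimate*. After the $n$th flip, Bayes' rule gives

$$P_n(\theta)=\hat P_{n-1}(\theta)f_\theta(x_n)/\varphi_n,\qquad \varphi_n=f_{m_{n-1}}(x_n),$$

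and the subject adopts the belief $\hat P_n$ that minimizes

$$L_n[Q]=D_{KL}(Q\|P_n)+\lambda C[Q],\qquad\lambda>0. \tag{1}$$

A *convex cost* is a convex function $C$ from beliefs to $(-\infty,\infty]$ such that $C\ge-M(1+K_{1/2})$ for some constant $M$. Every convex function that is bounded below qualifies. We assume throughout that, at the values of $\lambda$ under discussion, the minimum of Eq. (1) is finite and attained after every finite sequence of flips. It is then attained only once, by strict convexity. The two costs of [3] meet these assumptions, and we verify them for our own examples.

We write $\langle y\rangle_N=\frac1N\sum_{n=1}^Ny_n$ for a time average. The subject *learns* $p$ if $K_p[\hat P_n]\to0$ almost surely. All proofs are in Methods.

### 2.2 A lower bound on the error

We attach to a cost two quantities that do not involve the dynamics:

$$F_p(\lambda)=\inf_Q\Big\{C[Q]+\frac1\lambda K_p[Q]\Big\},\qquad c(p)=\lim_{\lambda\downarrow0}F_p(\lambda)\in(-\infty,\infty].$$

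The first is finite for small $\lambda$, and can only grow as $\lambda$ decreases. The second is the *price of certainty*: the least that the subject can pay for beliefs that close in on $p$. It is infinite for the precision cost. For the unpredictability cost it is the entropy of the coin, $H(p)$.

Let $\varepsilon_p(\lambda)$ be the essential infimum of $\liminf_N\langle K_p[\hat P]\rangle_N$. A lower bound on $\varepsilon_p$ therefore applies to almost every sequence of flips.

**Theorem 1.** *For every convex cost, whenever $F_p(\lambda)$ is finite,*

$$\varepsilon_p(\lambda)\ \ge\ \frac\lambda2\,\big[F_p(\lambda/2)-F_p(\lambda)\big]. \tag{2}$$

*Consequently:*

*(i) If $c(p)=\infty$, then $\sum_j2^j\varepsilon_p(2^{-j})=\infty$. In particular, there is no $a>1$ for which $\varepsilon_p(\lambda)=O(\lambda/\ln^{a}(1/\lambda))$ as $\lambda\to0$.*

*(ii) If $c$ is finite near $p$ and differentiable at $p$, then*

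$$\limsup_{\lambda\to0}\frac{\varepsilon_p(\lambda)}{\lambda^2}\ \ge\ \frac18\,p(1-p)\,c'(p)^2 .$$

The solution in [3] gives $\varepsilon_p(\lambda)=O(\lambda)$ for the precision cost. Up to a logarithmic factor, this is thus the best rate available to a convex cost that makes certainty infinitely expensive. For the unpredictability cost and $p\neq1/2$, the solution gives $\varepsilon_p(\lambda)\sim\frac12p(1-p)H'(p)^2\lambda^2$. No convex cost with the same price of certainty improves on this, for all small $\lambda$, by more than a factor of four.

### 2.3 Inference at the boundary of learning

We next ask which costs leave no error. The answer involves the smallest error that a belief can have against any coin:

$$J[Q]=\min_qK_q[Q]=-\ln\Big(e^{\mathbb E_Q\ln\theta}+e^{\mathbb E_Q\ln(1-\theta)}\Big). \tag{3}$$

The minimum is attained at the $q$ whose log-odds equal $\mathbb E_Q\ln\frac\theta{1-\theta}$. The quantity $J$ measures the dispersion of the belief; it is the variance term in Heskes' decomposition of the Kullback-Leibler error [5]. Being a minimum of linear functions, it is concave. Hence $-J$ is a convex cost, which we call the *concentration cost*. Its price of certainty is zero.

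**Theorem 2.** *(i) If a subject with convex cost $C$ and weight $\lambda$ learns every $p\in(0,1)$, then the price of certainty is a finite constant, $c$, and*

$$\lambda\,(c-C[Q])\le J[Q]\quad\text{for every belief }Q. \tag{4}$$

*(ii) Under the concentration cost with $0<\lambda<1$, the subject learns every $p\in(0,1)$, and*

$$\lim_{N\to\infty}N\,\mathbb E(m_N-p)^2=\frac{p(1-p)}{1-\lambda^2}. \tag{5}$$

*With $\lambda=1$, the subject learns no $p$.*

Equation (4) limits what the subject may save by remaining uncertain. Part (ii) shows that its right-hand side cannot be multiplied by any constant smaller than one.

The concentration cost has a simple effect. The belief remains a Beta distribution, and after counting each flip the subject subtracts a fraction $\lambda$ of the outcome that he or she now expects. For large $n$ and $N$, the weight of the $n$th flip in $m_N$ is approximately

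$$\frac1{(1-\lambda)N}\Big(\frac nN\Big)^{\lambda/(1-\lambda)} .$$

Recent flips are favored, but the window of memory grows in proportion to $N$. A Bayesian observer reaches the same accuracy with a fraction $1-\lambda^2$ of the flips.

### 2.4 The case of weak costs: exponentially small but persistent errors

Consider now convex costs such that

$$-\operatorname{Var}[Q]\le C[Q]\le0\quad\text{for every belief }Q. \tag{6}$$

Certainty is free, and an uncertain belief earns a discount no greater than its variance. The variance is comparable to $J$: we always have $J\ge2\operatorname{Var}$, and $J\le\operatorname{Var}/(a(1-a))$ for beliefs supported in $[a,1-a]$.

For small $\lambda$, these costs satisfy Eq. (4) with an arbitrarily large margin. The trade-off $K_p+\lambda C$ is then minimized only in the limit of certainty about the true $p$. The next two theorems determine how close to that limit the subject is guaranteed to come.

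**Theorem 3.** *For each $p\in(0,1)$ there is a constant $A$ such that, for every convex cost satisfying Eq. (6) and every $0<\lambda\le1/4$, almost surely*

$$\limsup_{N\to\infty}\,\big\langle (m-p)^2+v\big\rangle_N\ \le\ A\,e^{-1/(A\lambda)} .$$

**Theorem 4.** *There is a single convex cost satisfying Eq. (6) with the following property. For each $p\in(0,1)$ there is a constant $A$ such that, for every $0<\lambda\le1/4$, almost surely the estimate does not converge and*

$$\limsup_{N\to\infty}\,\big\langle (m-p)^2\big\rangle_N\ \ge\ e^{-A\ln(1/\lambda)/\lambda}.$$

The worst long-run squared error over this class is therefore $\exp(-\lambda^{-1+o(1)})$. It vanishes to all orders in $\lambda$, but it is not zero.

The cost in Theorem 4 is

$$C[Q]=-\frac12\operatorname{Var}[Q]-\sum_{j\ge5}\ \sum_{E\in\{S_j,T_j\}}\min\Big\{\frac{\operatorname{Var}[Q]}{j^2},\ j^2Q(E)\Big\}. \tag{7}$$

Here $S_j$ is a thin neighborhood of the odd multiples of $2^{-j}$, and $T_j$ is a thin neighborhood of $1/j$. Each term encourages the subject to keep, on one set of hypotheses, a probability proportional to the current variance.

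In outline, two wrong hypotheses keep each other alive. The set $S_j$ contains a hypothesis at a distance of about $\delta=2^{-j}$ from the truth, which the data erode at the slow rate $\delta^2$. While it survives, the variance is positive, so the cost preserves a small probability on $T_j$, the hypothesis that the coin almost always shows 'tail'. A long streak of 'tails' inflates that probability. The variance then jumps, and the cost replenishes $S_j$.

Streaks long enough to do this through Bayes' rule alone have a frequency of about $\delta^2$, divided by a power of $j$. This is too low to offset the erosion. But the first term of Eq. (7) speeds up the growth of $T_j$ slightly, and shorter streaks suffice. Their frequency is larger by a factor $\delta^{-\mathrm{const}\cdot\lambda}$, and this factor prevails once $j$ is of order $\ln(1/\lambda)/\lambda$.

## 3 Discussion

### 3.1 Summary

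For coin flips and convex costs, the errors found in [3] are close to the smallest that their prices of certainty allow. Learning every coin requires a constant price of certainty, and a weighted discount for uncertainty no larger than $J$. The concentration cost shows that this requirement is sharp. Meeting it with a wide margin, in the sense of Eq. (6), guarantees an exponentially small error but does not guarantee convergence.

The exponents in Theorems 3 and 4 differ by a factor $\ln(1/\lambda)$, and we have not determined which of them, if either, is exact. We also note that Theorem 1 concerns the whole belief, and does not by itself bound the error of its mean.

### 3.2 Convex costs vs. online optimization

Equation (1) is a proximal step in the Kullback-Leibler geometry. Lemma 1 below is the standard three-point inequality for such steps [6], and summing it is the usual route to regret bounds for composite objectives [7]. We use the resulting upper bound on the cost that the subject pays to obtain a lower bound on the subject's error. The recursion behind Eq. (5) is a stochastic approximation with too large a gain, and its variance has the classical form [8].

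Under Eq. (6), each update mixes the posterior with a small amount of another distribution, as in the fixed-share algorithm [9]. Here the amount shrinks with the variance of the belief, so it is not evident whether the mixing dies out. The role of streaks in Theorem 4 is related to the heavy tails of multiplicative processes with reinjection [10].

### 3.3 Convex costs vs. other departures from Bayes' rule

Rewards for dispersion are used in training ensembles, where their weight also has an upper limit [11]. They appear as well in posteriors designed for prediction [12, 13]. Those methods optimize once over a whole data set, whereas Eq. (1) feeds each distorted belief into the next update. That feedback is what produces Theorem 4.

For sequential approximations, recent work gives sufficient conditions under which the errors of successive steps remain harmless [14, 15]. In the opposite direction, noise of fixed size in the weights given to prior and data prevents convergence [16]. In Theorem 4 the update is deterministic, and the perturbation vanishes as the belief concentrates.

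### 3.4 Convex costs and human behavior

We have not fitted these models to data, but the results suggest a test. Both the precision cost and the concentration cost favor recent outcomes. The first predicts a window of memory of fixed length, while the second predicts a window that grows with the length of the session. Comparing early and late trials in long sessions could separate them. Theorem 3 adds that appreciable long-run errors cannot be attributed to a convex cost satisfying Eq. (6) with a sufficiently small weight.

## 4 Methods

### 4.1 Convex costs: two inequalities

**Lemma 1.** *If $L_n[Q]$ is finite, then $L_n[Q]\ge L_n[\hat P_n]+D_{KL}(Q\|\hat P_n)$.*

*Proof.* Let $Q_t=(1-t)\hat P_n+tQ$, with $0<t<1$. We have the identity

$$(1-t)D_{KL}(\hat P_n\|P_n)+tD_{KL}(Q\|P_n)=D_{KL}(Q_t\|P_n)+(1-t)D_{KL}(\hat P_n\|Q_t)+tD_{KL}(Q\|Q_t).$$

With the convexity of $C$, it gives

$$L_n[\hat P_n]\le L_n[Q_t]\le(1-t)L_n[\hat P_n]+tL_n[Q]-tD_{KL}(Q\|Q_t).$$

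Rearrange, divide by $t$, and let $t\to0$, using the lower semicontinuity of the divergence. ∎

**Lemma 2.** *Let $R_N=\sum_{n\le N}\ln[f_p(x_n)/\varphi_n]$. Almost surely, $R_N\ge\sum_{n\le N}(m_{n-1}-p)^2-O(1)$.*

*Proof.* Let $\alpha_n=\sum_x\sqrt{f_p(x)f_{m_{n-1}}(x)}$. The process $e^{-R_N/2}/\prod_{n\le N}\alpha_n$ is a nonnegative martingale, so it is almost surely bounded. Write $p=\sin^2a$ and $m_{n-1}=\sin^2b$, with $a,b\in(0,\pi/2)$. Then $\alpha_n=\cos(a-b)$ and $|m_{n-1}-p|\le|\sin(a-b)|$. Hence $\alpha_n^2\le e^{-(m_{n-1}-p)^2}$. ∎

### 4.2 Convex costs: proofs of Theorems 1 and 2(i)

Fix a belief $Q$ of finite cost. Bayes' rule gives

$$D_{KL}(Q\|P_n)=D_{KL}(Q\|\hat P_{n-1})+\mathbb E_Q\ln[\varphi_n/f_\theta(x_n)].$$

By Lemma 1 and induction, these divergences are finite. Summing Lemma 1 over $n$, and using $L_n[\hat P_n]\ge\lambda C[\hat P_n]$, we obtain

$$\lambda\sum_{n\le N}C[\hat P_n]\le N\lambda C[Q]+D_{KL}(Q\|\hat P_0)+\sum_{n\le N}\mathbb E_Q\ln\frac{f_p(x_n)}{f_\theta(x_n)}-R_N .$$

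Divide by $N\lambda$, apply the law of large numbers and Lemma 2, and let $Q$ run through a minimizing sequence for $F_p(\lambda)$. This gives $\limsup\langle C[\hat P]\rangle_N\le F_p(\lambda)$ almost surely.

On the other hand, $C[\hat P_n]\ge F_p(\mu)-K_p[\hat P_n]/\mu$ by definition. For every $\mu$ with $F_p(\mu)$ finite, it follows that

$$\varepsilon_p(\lambda)\ge\mu\,[F_p(\mu)-F_p(\lambda)]. \tag{8}$$

Taking $\mu=\lambda/2$ gives Eq. (2). Summing over successive halvings of $\lambda$ gives

$$\sum_{j\ge0}2^{j+1}\varepsilon_p(2^{-j}\lambda)\ge\lambda\,[c(p)-F_p(\lambda)], \tag{9}$$

which proves Theorem 1(i).

Next, fix $q\in(0,1)$ and $\eta>0$. There is an $M$ such that $d(p,\theta)\le d(p,q)+\eta+M\,d(q,\theta)$ for all $\theta$. Near $q$ this follows from continuity, and elsewhere the ratio $d(p,\theta)/d(q,\theta)$ is bounded. Thus $F_p(\lambda)\le F_q(\lambda/M)+(d(p,q)+\eta)/\lambda$. Since $F_q\le c(q)$ and $\eta$ is arbitrary,

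$$F_p(\lambda)\le c(q)+d(p,q)/\lambda. \tag{10}$$

For Theorem 1(ii), take $q=p-\lambda p(1-p)c'(p)$ in Eq. (10). This yields

$$c(p)-F_p(\lambda)\ge\tfrac12\lambda\,p(1-p)c'(p)^2-o(\lambda).$$

If $\varepsilon_p(\lambda)\le B\lambda^2$ for all small $\lambda$, the left-hand side of Eq. (9) is at most $4B\lambda^2$. Hence $B\ge p(1-p)c'(p)^2/8$.

For Theorem 2(i), learning gives $\varepsilon_p(\lambda)=0$. By Eq. (8), $F_p(\mu)\le F_p(\lambda)$ for all small $\mu$, so $c(p)=F_p(\lambda)$, and this value is finite. Equation (10) becomes $c(p)-c(q)\le d(p,q)/\lambda$ for all $p$ and $q$. The derivative of $c$ therefore vanishes everywhere, and $c$ is constant. Finally, $c\le C[Q]+K_p[Q]/\lambda$ for all $p$, and minimizing over $p$ gives Eq. (4). ∎

### 4.3 Concentration cost: proof of Theorem 2(ii)

Let $0<\lambda\le1$, and suppose that $P_n$ is the Beta density with parameters $a,b>0$, where $a+b\ge3$. The values $q\in(0,1)$ for which $a'=a-\lambda q$ and $b'=b-\lambda(1-q)$ are both positive form a nonempty open interval. With $\psi$ the digamma function, the expression

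$$\ln\frac q{1-q}-\psi(a')+\psi(b')$$

runs continuously from $-\infty$ to $+\infty$ on this interval. Let $q_n$ be a zero, and let $Q^*$ be the corresponding Beta density with parameters $a',b'$. Then $J[Q^*]=K_{q_n}[Q^*]$.

Since $Q^*\propto P_ne^{\lambda d(q_n,\theta)}$, it minimizes $D_{KL}(Q\|P_n)-\lambda K_{q_n}[Q]$. This function is at most $L_n[Q]$, with equality at $Q^*$. Hence $\hat P_n=Q^*$.

By induction, $\hat P_n$ is a Beta density with parameters $a_n$ and $s_n-a_n$, where

$$a_n=a_{n-1}+x_n-\lambda q_n,\qquad s_n=2+(1-\lambda)n,\qquad m_n=a_n/s_n .$$

If $\lambda=1$, then $s_n=2$. In that case $K_p[\hat P_n]\ge2(m_n-p)^2+\frac23m_n(1-m_n)$, which is bounded away from zero.

Let $\lambda<1$. The standard bounds $\ln y-1/y<\psi(y)<\ln y$ imply $y-1<e^{\psi(y)}<y$. Since

$$q_n=\frac{e^{\psi(a_n)}}{e^{\psi(a_n)}+e^{\psi(s_n-a_n)}},$$

they give $|q_n-m_n|\le1/(s_n-2)$. The quantity $z_n=s_n(m_n-p)$ therefore obeys

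$$(1+\lambda/s_n)\,z_n=z_{n-1}+(x_n-p)+O(1/n),$$

with a deterministic bound on the last term.

Set $w_n=\prod_{i\le n}(1+\lambda/s_i)$, so that $w_n\sim\mathrm{const}\cdot n^\gamma$ with $\gamma=\lambda/(1-\lambda)$. Multiplying the recursion by $w_{n-1}$ and summing, we find

$$m_N-p=\frac1{s_Nw_N}\sum_{n\le N}w_{n-1}(x_n-p)+O(1/N).$$

The variance of the first term is asymptotic to $p(1-p)/[(1-\lambda)^2(2\gamma+1)N]$, which gives Eq. (5). Its coefficients are $O(1/N)$, so Hoeffding's inequality and the Borel-Cantelli lemma give $m_N\to p$ almost surely. Both Beta parameters then diverge. Since $\psi(y)-\ln y\to0$, we conclude that $K_p[\hat P_N]\to0$. ∎

### 4.4 Weak costs: proof of Theorem 3

From here on, $C$ satisfies Eq. (6) and $\lambda\le1/4$. The letter $A$ denotes positive constants that depend only on $p$ and may change from line to line. Let $\rho_n=-L_n[\hat P_n]$.

**Lemma 3.** *We have $0\le\rho_n\le2\lambda\operatorname{Var}[P_n]\le2\lambda v_{n-1}/\varphi_n$, and $\hat P_n\ge e^{-\rho_n}P_n$ almost everywhere. In particular, $\hat P_n$ is a mixture of $P_n$, with weight $1-\rho_n$, and another density.*

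*Proof.* Since $L_n[P_n]\le0$, we have $\rho_n\ge0$. If $a$ is the mean of $P_n$, the Gibbs variational inequality gives

$$L_n[Q]\ge D_{KL}(Q\|P_n)-\lambda\mathbb E_Q(\theta-a)^2\ge-\ln\mathbb E_{P_n}e^{\lambda(\theta-a)^2}\ge-2\lambda\operatorname{Var}[P_n].$$

The bound on $\operatorname{Var}[P_n]$ follows from $P_n\le\hat P_{n-1}/\varphi_n$.

Suppose that the set where $\hat P_n<e^{-\rho_n}P_n$ has positive measure, and let $Q$ be $P_n$ conditioned on that set. Then

$$D_{KL}(Q\|\hat P_n)>D_{KL}(Q\|P_n)+\rho_n\ge L_n[Q]-L_n[\hat P_n],$$

which contradicts Lemma 1. ∎

*The error of the mean.* Let $e_n=(m_n-p)^2$, $W_n=e_n+v_n$ and $\kappa=\min(p,1-p)$. If $|m_{n-1}-p|<\kappa/2$, then $\varphi_n\ge\kappa/2$. Otherwise, $\operatorname{Var}[P_n]\le1/4\le e_{n-1}/\kappa^2$. In both cases,

$$\rho_n\le A\lambda W_{n-1}. \tag{11}$$

Iterating Lemma 3 gives $\hat P_N(\theta)\ge\prod_{n\le N}e^{-\rho_n}f_\theta(x_n)/\varphi_n$. Integrate over $\theta$, using the Beta-integral bound $\int\prod_n f_\theta(x_n)\,\mathrm d\theta\ge\prod_n f_p(x_n)/(N+1)$. The result is $R_N\le\sum_{n\le N}\rho_n+\ln(N+1)$. By Lemma 2, almost surely,

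$$\langle e\rangle_N\le\langle\rho\rangle_N+o(1)\le A\lambda\langle W\rangle_N+o(1). \tag{12}$$

*A coarse-grained entropy.* Fix $0<\zeta<1/2$. Partition $(0,1)$ into the cell $|\theta-p|\le\zeta$ and the one-sided cells $2^i\zeta<\pm(\theta-p)\le2^{i+1}\zeta$, for $i\ge0$. There are $M\le A\ln(1/\zeta)$ nonempty cells.

For a belief $Q$ with mean $m$, let $Q_i$ and $\mu_i$ be the mass and the conditional mean of cell $i$, omitting cells of zero mass. Define

$$\mathcal H[Q]=-\sum_iQ_i\ln Q_i,\qquad B[Q]=\sum_iQ_i(\mu_i-m)^2 .$$

Outside the central cell we have $|\theta-p|\le2|\mu_i-p|$, so

$$W_n\le\zeta^2+4B[\hat P_n]+4e_n. \tag{13}$$

*Bayes' rule lowers the entropy.* Let $Q^1$ and $Q^0$ be the Bayesian updates of $Q$ after 'head' and 'tail', and let $\ell=1+\ln M$. We claim that

$$\Delta:=p\mathcal H[Q^1]+(1-p)\mathcal H[Q^0]-\mathcal H[Q]\le-\kappa B[Q]+A\ell^2(m-p)^2. \tag{14}$$

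If $|m-p|\ge\kappa/2$, this follows from $\Delta\le\ln M$ and $B\le1$. Otherwise $m(1-m)\ge\kappa/4$. Put $D_x=\sum_iQ_i^x\ln(Q_i^x/Q_i)$. From $Q_i^1=Q_i\mu_i/m$ and $Q_i^0=Q_i(1-\mu_i)/(1-m)$, we get

$$\Delta=-pD_1-(1-p)D_0+\frac{p-m}{m(1-m)}\sum_iQ_i(\mu_i-m)\ln\frac1{Q_i}.$$

Because $mD_1+(1-m)D_0=\sum_iQ_i\,d(\mu_i,m)\ge2B$, the first two terms total at most $-2\kappa B$.

The function $(1+\ln y)^2$ is concave for $y\ge1$, so Jensen's inequality gives $\sum_iQ_i\ln^2(1/Q_i)\le\ell^2$. By the Cauchy-Schwarz inequality, the last term of $\Delta$ is at most

$$\frac4\kappa\,|m-p|\,\ell\sqrt B\le\kappa B+A\ell^2(m-p)^2 .$$

This proves Eq. (14).

*The cost raises the entropy only slightly.* The mixture in Lemma 3 gives

$$\mathcal H[\hat P_n]-\mathcal H[P_n]\le\rho_n\ln M+\rho_n\ln(e/\rho_n)\le\rho_n\ln(M/\zeta^2)+\zeta^2. \tag{15}$$

Now add Eqs. (14) and (15) along the sequence of flips. The entropy is bounded, so the deviations of $\mathcal H[P_n]$ from its conditional expectation sum to $o(N)$ almost surely. Hence

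$$\kappa\langle B[\hat P]\rangle_N\le A\ell^2\langle e\rangle_N+\ln(M/\zeta^2)\langle\rho\rangle_N+\zeta^2+o(1).$$

Both $\ell^2$ and $\ln(M/\zeta^2)$ are at most $A\ln(1/\zeta)$. With Eqs. (11)–(13), we obtain a constant $A_1$, depending only on $p$, such that

$$\langle W\rangle_N\le A_1\zeta^2+A_1\lambda\ln(1/\zeta)\,\langle W\rangle_N+o(1).$$

Take $\zeta=e^{-1/(2A_1\lambda)}$. If $\zeta<1/2$, this gives $\limsup\langle W\rangle_N\le2A_1\zeta^2$. Otherwise $W_n\le1\le4\zeta^2$ for all $n$. ∎

### 4.5 Weak costs: construction of the example

Let $G_j$ be the set of odd multiples of $2^{-j}$ in $(0,1)$. List the finite sets $G_5,\{1/5\},G_6,\{1/6\},\dots$, and surround the points of each by intervals of a common radius, at most $e^{-j^3}$. Let the radii decrease so fast that each exceeds the total length of the intervals around all later sets. Delete all later intervals from each neighborhood. Call what remains $S_j$ in the case of $G_j$, and $T_j$ in the case of $\{1/j\}$.

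These sets are pairwise disjoint, and each retains positive measure in every one of its intervals. The variance is concave and $\sum_{j\ge5}j^{-2}<1/4$, so the cost in Eq. (7) is convex and satisfies Eq. (6).

**Lemma 4.** *For this cost the minimum of Eq. (1) is attained, and*

$$\hat P_n(\theta)=\hat P_{n-1}(\theta)\,\frac{f_\theta(x_n)}{\varphi_n}\exp\Big\{\lambda\beta_n(\theta-m_n)^2+\sum_Eu_n(E)\mathbf 1_E(\theta)-\rho_n\Big\}, \tag{16}$$

*where $1/2\le\beta_n\le1$ and $u_n(E)\ge0$. For $E\in\{S_j,T_j\}$, we have $u_n(E)=\lambda j^2$ whenever $j^4\hat P_n(E)<v_n$.*

*Proof.* Write $j_E$ for the index of the set $E$. For $a\in[0,1]$ and a sequence $t=(t_E)$ in $[0,1]$, let

$$g_{a,t}(\theta)=\Big(\frac12+\sum_E\frac{1-t_E}{j_E^2}\Big)(\theta-a)^2+\sum_Et_E\,j_E^2\,\mathbf 1_E(\theta).$$

Then $C[Q]\ge-\mathbb E_Q\,g_{a,t}$ for every $Q$. Also $0\le g_{a,t}\le\bar g:=1+\sum_Ej_E^2\mathbf 1_E$. Every power of $e^{\bar g}$ is integrable, because $S_j\cup T_j$ has measure at most $2^{j+1}e^{-j^3}$.

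Assume inductively that $P_n\le\mathrm{const}\cdot e^{n\bar g}$. By dominated convergence, $Z(a,t)=\int P_ne^{\lambda g_{a,t}}$ is continuous on the compact product space of pairs $(a,t)$. Take a minimizer, and let $Q^*=P_ne^{\lambda g_{a,t}}/Z$. This density is square-integrable, so it is a belief, and it carries the inductive bound to the next step.

Optimality in $a$ shows that $a$ is the mean of $Q^*$. The derivative of $\ln Z$ in $t_E$ is then $\lambda(j_E^2Q^*(E)-\operatorname{Var}[Q^*]/j_E^2)$. Thus $t_E=1$ where this derivative is negative, and $t_E=0$ where it is positive. It follows that $C[Q^*]=-\mathbb E_{Q^*}g_{a,t}$. For every $Q$,

$$L_n[Q]\ge D_{KL}(Q\|P_n)-\lambda\mathbb E_Q\,g_{a,t}\ge-\ln Z=L_n[Q^*].$$

Hence $\hat P_n=Q^*$ and $\rho_n=\ln Z$. ∎

We also need two consequences of Lemma 3:

$$v_n\le2v_{n-1}/\varphi_n,\qquad\rho_n\le|m_n-m_{n-1}|. \tag{17}$$

The first follows from $v_n\le\operatorname{Var}[P_n]+\rho_n$. For the second, Bayes' rule moves the mean by exactly $v_{n-1}/\varphi_n\ge2\rho_n$, and the mixture then moves it by at most $\rho_n$.

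### 4.6 Weak costs: proof of Theorem 4

Let $j_0=\lceil A_0\lambda^{-1}\ln(1/\lambda)\rceil$, where $A_0$ is a large constant depending only on $p$. The sets $G_{j_0}$ and $G_{j_0+1}$ are at distance $2^{-j_0-1}$ from each other. We can therefore choose $j\in\{j_0,j_0+1\}$ so that $p$ is at distance at least $\delta/4$ from $G_j$, where $\delta=2^{-j}$.

Increasing $A_0$ makes both $j$ and $\lambda j/\ln j$ as large as we wish, uniformly in $\lambda\le1/4$. The constants $A$ below do not depend on $A_0$. We write

$$\sigma_n=\hat P_n(S_j),\qquad\tau_n=\hat P_n(T_j),\qquad r_n=\tau_n/\sigma_n,\qquad u_n=u_n(S_j).$$

Both masses are positive, by Eq. (16).

Fix a sequence of flips for which Lemma 2 and Eq. (12) hold, and in which every finite pattern occurs with its expected frequency. Almost every sequence qualifies. Suppose, for a contradiction, that

$$\limsup_N\langle|m-p|\rangle_N\le\delta^3. \tag{18}$$

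By Eq. (17), $\limsup\langle\rho\rangle_N\le2\delta^3$.

*Step 1: the remote hypothesis is never discarded.* On $T_j$, both likelihoods are at least $1/(2j)$. If $j^4\tau_n<v_n$, then Lemma 4, Eq. (17) and $\rho_n\le1$ give

$$\frac{\tau_n}{v_n}\ge\frac{e^{\lambda j^2-1}}{4j}\,\frac{\tau_{n-1}}{v_{n-1}}\ge2\,\frac{\tau_{n-1}}{v_{n-1}} .$$

After each flip, the ratio $\tau_n/v_n$ has therefore either doubled or is at least $j^{-4}$. Hence

$$\tau_n\ge v_n/j^4\quad\text{for all large }n. \tag{19}$$

*Step 2: the set $S_j$ receives little help on average.* This set is bounded away from 0 and 1. Iterating Eq. (16) gives, uniformly for $\theta\in S_j$,

$$\ln\hat P_N(\theta)=-Nd(p,\theta)+R_N+\sum_{n\le N}(u_n-\rho_n)+\lambda\sum_{n\le N}\beta_n(\theta-m_n)^2+o(N). \tag{20}$$

The set $S'=S_j\cap[p-2\delta,p+2\delta]$ has positive measure, and $d(p,\theta)\le A\delta^2$ on it. The last sum is nonnegative, $R_N$ is bounded below, and $\hat P_N(S')\le1$. It follows that

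$$\limsup_N\langle u\rangle_N\le A\delta^2. \tag{21}$$

*Step 3: the mass of $S_j$ lies near $p$.* In Eq. (20), expand

$$(\theta-m_n)^2=(\theta-p)^2+2(\theta-p)(p-m_n)+(p-m_n)^2 .$$

Take $\theta'\in S'$, and $\theta\in S_j$ with $|\theta-p|\ge\sqrt\delta$. By Eq. (18), uniformly in these points,

$$\frac1N\ln\frac{\hat P_N(\theta)}{\hat P_N(\theta')}\le-(2-\lambda)(\theta-p)^2+A\delta^2+o(1)\le-\delta+o(1).$$

Thus the probability that $|\theta-p|\ge\sqrt\delta$, under $\hat P_N$ conditioned on $S_j$, tends to zero.

*Step 4: streaks force help.* Call a time $n$ *good* if $|m_n-p|\le\delta/8$. By Eq. (18), the other times have upper density at most $8\delta^2$. We record three facts about large good times.

First, $S_j$ is at distance at least $\delta/10$ from $m_n$, so $v_n\ge\delta^2\sigma_n/100$. With Eq. (19),

$$r_n\ge r_-:=\frac{\delta^2}{100j^4}. \tag{22}$$

Second, $T_j$ is at distance at least $p/2$ from $m_n$, so $v_n\ge p^2\tau_n/4$. If $u_n<1$, then $u_n\ne\lambda j^2$, and Lemma 4 gives $j^4\sigma_n\ge v_n$. Hence

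$$u_n<1\quad\Longrightarrow\quad r_n\le r_+:=\frac{4j^4}{p^2}. \tag{23}$$

Third, let $h=-\ln(1-p)$ and $\eta=\lambda p^2/16$. If $x_n=0$, then integrating Eq. (16) over $T_j$ and $S_j$, and using Step 3, gives

$$\frac{r_n}{r_{n-1}}\ge\frac{(1-2/j)\,e^{\lambda p^2/8-u_n}}{(1-p+\sqrt\delta)\,e^{\delta}+o(1)}\ge e^{h+\eta-u_n}. \tag{24}$$

The last inequality holds because $\lambda j$ is large.

Let $k$ be the smallest integer such that $(h+\eta)k\ge1+\ln(r_+/r_-)$. Note that $k\le Aj$. Suppose that $n$ is large, that the times $n,\dots,n+k$ are all good, and that $x_{n+1}=\dots=x_{n+k}=0$. Then

$$u_{n+1}+\dots+u_{n+k}\ge1. \tag{25}$$

Otherwise, Eqs. (22) and (24) would give $r_{n+k}>r_+$ with $u_{n+k}<1$, contrary to Eq. (23).

*Step 5: streaks are too frequent.* The times followed by $k$ 'tails' have density $e^{-hk}$. Equation (25) therefore holds on a set of times of lower density at least $e^{-hk}-8(k+1)\delta^2$. Each $u_n$ appears in at most $k$ of these sums, so Eq. (21) implies

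$$e^{-hk}\le Aj\,\delta^2 .$$

The minimality of $k$ gives, on the other hand,

$$e^{-hk}\ge e^{-h}\Big(\frac{r_-}{e\,r_+}\Big)^{h/(h+\eta)}\ge\frac{\delta^{2h/(h+\eta)}}{Aj^8}.$$

Together these yield $2^{2j\eta/(h+\eta)}\le Aj^9$, and so $\lambda j\le A\ln j$. This is false when $A_0$ is large enough.

Equation (18) thus fails. By the Cauchy-Schwarz inequality,

$$\limsup_N\langle(m-p)^2\rangle_N\ge\delta^6\ge64^{-(j_0+1)},$$

which is the bound in the theorem.

Finally, suppose that $m_n$ converged. Then $\rho_n\to0$ by Eq. (17), and Eq. (12) would give $\langle(m-p)^2\rangle_N\to0$. This contradicts the bound just proved. ∎

## References

1. A. J. Yu and J. D. Cohen. Sequential effects: superstition or rational behavior? *Advances in Neural Information Processing Systems* 21, 2008.
2. F. Meyniel, M. Maheu and S. Dehaene. Human inferences about sequences: a minimal transition probability model. *PLoS Computational Biology* 12, 2016.
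3. A. Prat-Carrabin, F. Meyniel, M. Tsodyks and R. Azeredo da Silveira. Biases and variability from costly Bayesian inference. arXiv:2107.03231, 2021.
4. A. Prat-Carrabin, F. Meyniel and R. Azeredo da Silveira. Resource-rational account of sequential effects in human prediction. *eLife* 13:e81256, 2024.
5. T. Heskes. Bias/variance decompositions for likelihood-based estimators. *Neural Computation* 10, 1998.
6. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3, 1993.
7. J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *Conference on Learning Theory*, 2010.
8. K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 1954.
9. M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.
10. H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 1973.
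11. G. Brown, J. L. Wyatt and P. Tiňo. Managing diversity in regression ensembles. *Journal of Machine Learning Research* 6, 2005.
12. A. R. Masegosa. Learning under model misspecification: applications to variational and ensemble methods. *Advances in Neural Information Processing Systems* 33, 2020.
13. Y. McLatchie, B.-E. Chérief-Abdellatif, D. T. Frazier and J. Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.
14. J. Lee, J. Choi and M. Chae. Online Bernstein-von Mises theorem. arXiv:2504.05661, 2025.
15. I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.
16. D. Easley, Y. Kolumbus and É. Tardos. Markets with heterogeneous agents: dynamics and survival of Bayesian vs. no-regret learners. arXiv:2502.08597, 2025.
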